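# Almost periodic limits of the Halpern-type proximal point algorithm in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Halpern's iteration for the composition $S$ of a nonexpansive mapping with finitely many resolvents in a complete CAT(0) space, assuming that $S$ has a fixed point. The anchor may move arbitrarily in a compact set. The weights tend to zero, are not summable, and are dominated by a slowly varying sequence of comparable mass. This includes weights of summable variation and all weights comparable to $1/n$. We prove that the iterates are relatively compact and cluster only at almost periodic points of $S$, and we give a necessary and sufficient condition for them to approach a given almost periodic orbit. If the weights and anchors have Fourier coefficients, the iterates approach one such orbit, which solves an explicit minimization problem. For a constant anchor, this identifies exactly the consistent problems for which the summable variation condition can be dropped within our class of weights. It also yields a nonlinear Wiener–Wintner theorem. Examples show that neither the domination nor the compactness of the anchors can be omitted.

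**Keywords** Monotone inclusion problem · Halpern iteration · Hadamard space · Almost periodic orbit · Wiener–Wintner theorem

**Mathematics Subject Classification** 47H09 · 47H05 · 47J25 · 37A30

## 1 Introduction

A geodesic metric space $(X,d)$ is a CAT(0) space if its geodesic triangles are no thicker than their Euclidean comparison triangles. A complete CAT(0) space is called a Hadamard space. Hilbert spaces, Hadamard manifolds and complete $\mathbb R$-trees are examples [3]. We write $tx\oplus(1-t)y$ for the point of the segment $[x,y]$ at distance $(1-t)d(x,y)$ from $x$. The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$, and the fixed point set of a mapping $T$ by $F(T)$.

The quasilinearization of Berg and Nikolaev [5] is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$
The dual space $X^*$ of [1] consists of the functionals $[t\overrightarrow{ab}]=t\langle\overrightarrow{ab},\cdot\rangle$. Following [15], an operator $A:X\to2^{X^*}$ is monotone if $\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its resolvent of order $\lambda>0$ is $J_\lambda x=\{z:[\lambda^{-1}\overrightarrow{zx}]\in Az\}$. The range condition requires these sets to be nonempty for all $x$ and $\lambda$.

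The proximal point algorithm of Martinet [17] and Rockafellar [19] solves the inclusion $0\in Ax$ by iterating resolvents. Kamimura and Takahashi [13] obtained strong convergence by adding the anchor of Halpern [12]. Versions for Hadamard spaces appear in [18] and, for monotone vector fields, in [7].

Ugwunnadi, Izuchukwu and Mewomo [24] considered a nonexpansive mapping $T$ together with monotone operators $A_1,\dots,A_N$ satisfying the range condition. Let $J^i_\lambda$ be the resolvent of $A_i$, and put
$$S=T\circ J^N_\lambda\circ\cdots\circ J^1_\lambda,\qquad Z=\bigcap_{i=1}^NA_i^{-1}(0),\qquad \Gamma=F(T)\cap Z .\tag{1.1}$$
Their Theorem 3.2 states that, if $\Gamma\neq\emptyset$, the sequence $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)Sx_n$ converges strongly to a point of $\Gamma$ whenever $\{\alpha_n\}\subset[0,1]$ satisfies

- C1: $\alpha_n\to0$;
- C2: $\sum\alpha_n=\infty$;
- C3: $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

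Condition C3 goes back to Wittmann [26]. Other slow variation conditions were introduced by Xu [27] and by Cho, Kang and Zhou [8]. Saejung [20] proved convergence for general nonexpansive mappings of Hadamard spaces under C1, C2 and either C3 or Xu's condition; see [16] for quantitative versions. Conditions C1 and C2 suffice for averaged mappings [22] and for strongly quasi-nonexpansive ones [14], but not in general (see [23] and Example 4.3). These theorems do not describe the iterates when irregular weights destroy convergence.

In this paper we give such a description, and we also allow the anchor to move. We study
$$x_1\in X,\qquad x_{n+1}=\alpha_nu_n\oplus(1-\alpha_n)Sx_n .\tag{1.2}$$
Write $\alpha(W)=\sum_{l\in W}\alpha_l$. We replace C3 by the following condition.

**C3\*:** There are $M\ge1$ and a sequence $\beta_n\to0$ with $\alpha_n\le\beta_n$ such that

- (a) $|\beta_{n+1}-\beta_n|\le\varepsilon_n\beta_{n+1}+\tau_n$, where $\varepsilon_n,\tau_n\ge0$, $\varepsilon_n\to0$ and $\sum\tau_n<\infty$;
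- (b) $\beta(W)\le M(1+\alpha(W))$ for every finite interval $W\subset\mathbb N$.

Part (a) is the condition of [8], imposed on a majorant only. Under C1, condition C3 implies C3\* with $\beta=\alpha$. Every sequence with $c/n\le\alpha_n\le C/n$, where $c>0$, satisfies C3\*, however much it oscillates.

Assume C1, C2 and C3\*, that $F(S)\ne\emptyset$, and that $\{u_n\}$ is relatively compact. We prove the following.

1. The sequence $\{x_n\}$ is relatively compact, and its cluster points are almost periodic for $S$. It approaches a given almost periodic orbit if and only if that orbit is asymptotically the best least squares fit to the anchors among such orbits (Theorem 3.4).
2. If the weighted Fourier coefficients of the anchor sequence exist, then $\{x_n\}$ approaches a single orbit. If those at nontrivial frequencies vanish, it converges to a Fréchet mean constrained to $F(S)$. These conditions are necessary for the conclusions to hold for all problems (Theorem 3.5). The theorem of [24] is a special case (Corollary 3.6).
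3. When $\Gamma\ne\emptyset$, the iterates converge for all constant anchors and all weights in our class if and only if $T$ has no nonconstant almost periodic orbit inside $Z$ (Corollary 3.7).

No local compactness of $X$ is assumed. Section 4 treats stationary random weights and anchors, and shows that the hypotheses are needed. In particular, the first conclusion can fail if $1/n\le\alpha_n\le\gamma_n/n$, however slowly $\gamma_n\to\infty$. We do not characterize convergence in general Hadamard spaces for weights that violate C3\*.

The linear model for these results is the theory of modulated ergodic averages, in which bounded sequences with Fourier coefficients are good weights for Hilbert space contractions [4]. For $S=I$, iteration (1.2) is the inductive mean studied by Sturm [21] and by Antezana, Ghiglioni and Stojanoff [2]. Almost periodicity of the limit sets of relatively compact nonexpansive orbits goes back to Dafermos and Slemrod [11]; here compactness has to be proved. Our key step, Lemma 3.3, combines a variance estimate in the spirit of Sturm's law of large numbers with the random sampling method of Croot and Sisask [10] for finding almost periods.

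## 2 Preliminaries

Throughout, $X$ is a Hadamard space.

**Lemma 2.1** [3]. *For $x,y,x',y',z\in X$ and $t\in[0,1]$:*

(i) $d(tx\oplus(1-t)y,\,tx'\oplus(1-t)y')\le td(x,x')+(1-t)d(y,y')$;

(ii) $d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)$.

**Lemma 2.2** [3, 21]. *Let $C\subset X$ be nonempty, closed and convex. Let $\Phi:C\to[0,\infty)$ be continuous and satisfy*
$$\Phi(tx\oplus(1-t)y)\le t\Phi(x)+(1-t)\Phi(y)-t(1-t)d^2(x,y).$$
*Then $\Phi$ has a unique minimizer $q$, and $\Phi(w)\ge\Phi(q)+d^2(w,q)$ for all $w\in C$.*

**Lemma 2.3** ([15]; see [24, Remark 2.10]). *The resolvent $J_\lambda$ of a monotone operator $A$ with the range condition is single-valued and nonexpansive, and $F(J_\lambda)=A^{-1}(0)$. For $p\in A^{-1}(0)$ and $x\in X$,*
$$d^2(J_\lambda x,p)+d^2(J_\lambda x,x)\le d^2(x,p).$$

A bounded sequence $f:\mathbb Z\to\mathbb C$ is *almost periodic* if its translates form a relatively compact set in the supremum norm. Its *spectrum* is the set of $z$ with $|z|=1$ and $\lim_n n^{-1}\sum_{l=1}^nf(l)z^{-l}\ne0$.

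**Lemma 2.4** (Bohr; see [9]). *An almost periodic sequence is a uniform limit of finite sums $\sum_kc_kz_k^l$ with all $z_k$ in its spectrum.*

**Theorem 2.5** (Wiener–Wintner [25]). *Let $\{h_n\}$ be a bounded stationary ergodic complex process. Almost surely, $n^{-1}\sum_{l\le n}h_lz^l$ converges for every $z$ with $|z|=1$. If the process is weakly mixing, then almost surely the limit is $0$ for every $z\neq1$.*

**Definition 2.6.** Let $S:X\to X$ be nonexpansive. A point $y$ is *almost periodic* if its orbit $\{S^ny\}_{n\ge0}$ is relatively compact and has $y$ as a cluster point. The set of these points is denoted by $AP(S)$; it contains $F(S)$. For $y\in X$ and $m,m'\in\mathbb Z$, put
$$\rho_y(m,m')=d(S^{|m-m'|}y,y).$$

For $a,b\ge0$ we have $d(S^{a+b}y,S^ay)\le d(S^by,y)$. Hence $\rho_y$ is a translation invariant pseudometric on $\mathbb Z$.

**Lemma 2.7.** *Let $S$ be nonexpansive with $F(S)\neq\emptyset$.*

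(i) *$y\in AP(S)$ if and only if $\rho_y$ is totally bounded.*

(ii) *$AP(S)$ is closed and convex, and $S$ maps it isometrically onto itself.*

(iii) *Let $y\in AP(S)$. Then $\{S^my\}_{m\in\mathbb Z}$ is relatively compact. For each $v\in X$ the sequence $m\mapsto d^2(v,S^my)$ is almost periodic, and for each $r>0$ the set $\{m:d(S^my,y)\le r\}$ has bounded gaps.*

*Proof.* (i) Suppose that $S^{m_i}y\to y$ with $m_i\to\infty$. For $m\ge m'\ge0$,
$$\rho_y(m,m')=\lim_id(S^{m-m'+m_i}y,S^{m_i}y)\le d(S^my,S^{m'}y)\le\rho_y(m,m').$$
So for $y\in AP(S)$ the pseudometric is totally bounded on $\mathbb N$, and by invariance on $\mathbb Z$.

Conversely, let $\rho_y$ be totally bounded. The last inequality above holds for every $y$, so the orbit is totally bounded. Any finite cover of $\mathbb Z$ by sets of small $\rho_y$-diameter has an infinite member. This gives $m_i\to\infty$ with $S^{m_i}y\to y$.

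(ii) Closedness follows from $|\rho_y-\rho_{y'}|\le2d(y,y')$, and invariance from $\rho_{Sy}\le\rho_y$. If $y,y'\in AP(S)$, then $\max\{\rho_y,\rho_{y'}\}$ is totally bounded. So there are $m_i\to\infty$ with $S^{m_i}y\to y$ and $S^{m_i}y'\to y'$, and hence $d(y,y')\le d(Sy,Sy')$. Thus $S$ is isometric on $AP(S)$.

By uniqueness of geodesics, $S^m$ maps $w=ty\oplus(1-t)y'$ to $tS^my\oplus(1-t)S^my'$. Lemma 2.1(i) gives $\rho_w\le\max\{\rho_y,\rho_{y'}\}$, which proves convexity. Finally, $S(AP(S))$ is complete and contains the points $S^{m_i}y$, so it contains $y$.

(iii) By (ii), $d(S^my,S^{m'}y)=\rho_y(m,m')$ for all $m,m'\in\mathbb Z$. All three assertions follow from the total boundedness and invariance of $\rho_y$. □

Let $\Sigma(S)$ consist of $1$ and the spectra of all sequences $m\mapsto d^2(v,S^my)$ with $v\in X$ and $y\in AP(S)$.

**Definition 2.8.** Assume C1 and C2. A *window sequence* is a sequence of integer intervals $W_j=[a_j,b_j)$ with $a_j\to\infty$ and $\sup_j\alpha(W_j)<\infty$. A bounded sequence $\{f_n\}$ has *$\alpha$-mean* $c$ if
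$$\sum_{l\in W_j}\alpha_l(f_l-c)\to0$$
for every window sequence.

Given $\sigma>0$ and $b_j\to\infty$, conditions C1 and C2 provide $a_j\to\infty$ with $\alpha([a_j,b_j))\to\sigma$. In particular the $\alpha$-mean is unique. It is a positive linear functional of norm one, and its domain is closed under uniform limits.

**Lemma 2.9.** (i) *Assume C1 and C2, and let $\{f_n\}$ be bounded in a Hilbert space. If $m_{n+1}=(1-\alpha_n)m_n+\alpha_nf_n$ and $m_n\to c$, then $\{f_n\}$ has $\alpha$-mean $c$.*

(ii) *Let $\alpha_n=s_n/n$, where $s_n\in[0,1]$ has Cesàro limit $\bar s>0$. Then C1, C2 and C3\* hold. If $\{f_n\}$ is bounded and $\{s_nf_n\}$ has Cesàro limit $c$, then $\{f_n\}$ has $\alpha$-mean $c/\bar s$.*

(iii) *Under C3\*, for every window sequence, the total variation on $\mathbb Z$ of $\beta\mathbf 1_{W_j}$ tends to $0$.*

*Proof.* (i) We have $\sum_{W_j}\alpha_l(f_l-c)=m_{b_j}-m_{a_j}+\sum_{W_j}\alpha_l(m_l-c)\to0$.

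(ii) For the weights $1/n$, the recursion in (i) produces the Cesàro means. Hence $\alpha([n,2n))\to\bar s\log2$. This gives C2, and C3\* with $\beta_n=1/n$. By C3\*(b), every window sequence for $\alpha$ is also one for $1/n$. Now apply (i), with the weights $1/n$, to $s_n(f_n-c/\bar s)$.

(iii) The variation is at most $2\sup_{l\ge a_j}\beta_l+\beta(W_j)\sup_{l\ge a_j}\varepsilon_l+\sum_{l\ge a_j}\tau_l$, and $\beta(W_j)$ is bounded. □

## 3 Main results

From now on $T$ is nonexpansive, $A_1,\dots,A_N$ are monotone and satisfy the range condition, $\lambda>0$, and $S,Z,\Gamma$ are given by (1.1). We first identify the almost periodic points of $S$ for consistent problems. The equality $F(S)=\Gamma$ is [24, Theorem 3.1].

**Lemma 3.1.** *If $\Gamma\ne\emptyset$, then $F(S)=\Gamma$ and*
$$AP(S)=\{y\in AP(T):T^ny\in Z\text{ for all }n\ge0\}.$$
*On this set $S=T$.*

*Proof.* Let $p\in\Gamma$ and $y\in AP(S)$. Put $y^0=y$ and $y^i=J^i_\lambda y^{i-1}$. Lemmas 2.7(ii) and 2.3 give
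$$d^2(y,p)=d^2(Sy,p)\le d^2(y,p)-\sum_{i=1}^Nd^2(y^i,y^{i-1}).$$
Hence $y\in Z$ and $Sy=Ty$. The same applies to every $S^ny$. Conversely, a $T$-orbit contained in $Z$ is an $S$-orbit. Since $F(S)\subset AP(S)$, we also get $F(S)=\Gamma$. □

Suppose that $p\in F(S)$ and that $\{u_n\}$ is bounded. Fix a closed ball $B$ with centre $p$ and radius $D/2>0$ containing $x_1$ and all $u_n$. It is convex and $S$-invariant, so it contains all $x_n$. We shall often use that $r^2-s^2\le2D\kappa$ whenever $r,s\in[0,D]$, $\kappa\ge0$ and $r\le s+\kappa$.

**Lemma 3.2.** *Let $W=[a,b)$ and $\sigma=\alpha(W)$. Then*
$$d(x_l,S^{l-a}x_a)\le D\sigma\qquad(a\le l\le b).\tag{3.1}$$
*Let $y_l\in B$ satisfy $y_{l+1}=Sy_l$. Put $e_l=d^2(x_l,y_l)$ and $\Delta_l=d^2(u_l,y_{l+1})-d^2(u_l,x_{l+1})$. Then*
$$e_{l+1}\le(1-\alpha_l)e_l+\alpha_l\Delta_l,\tag{3.2}$$
$$(1+\sigma)e_b\le e_a+\sum_{l\in W}\alpha_l\Delta_l+D^2\sigma^2.\tag{3.3}$$

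*Proof.* Estimate (3.1) follows by induction from $d(x_{l+1},Sx_l)\le D\alpha_l$. Estimate (3.2) follows from Lemma 2.1(ii), because
$$d^2(u_l,x_{l+1})=(1-\alpha_l)^2d^2(u_l,Sx_l)\le(1-\alpha_l)d^2(u_l,Sx_l).$$
By (3.2), $e_l\ge e_b-D^2\sigma$ for $l\in W$. Summing (3.2) over $W$ now gives (3.3). □

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The next lemma is the only place in the proof of Theorem 3.4 where C3\* is used.

**Lemma 3.3.** *Assume C1, C2 and C3\*, that $F(S)\neq\emptyset$, and that $\{u_n\}$ is relatively compact. For every sequence $t_j\to\infty$, the pseudometric $\rho=\lim_{\mathcal U}\rho_{x_{t_j}}$ on $\mathbb Z$ is totally bounded.*

*Proof.* Fix $\eta\in(0,1/8)$. Choose anchors $u'_l\in B$ taking only finitely many values, say $R$, with $d(u_l,u_l')\le D\sqrt\eta$. Let $\{x_l'\}$ be generated by (1.2) from $x_1$ with these anchors. By Lemma 2.1(i),
$$d(x_l,x_l')\le D\sqrt\eta\quad\text{for all }l.\tag{3.4}$$
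Put $\Lambda=\log(1/\eta)$. For large $j$, choose $W_j=[a_j,t_j)$ with $\Lambda\le\alpha(W_j)\le\Lambda+1$. Then $a_j\to\infty$, so we may assume that $\alpha_l\le\eta$ on $W_j$.

*Step 1: a few large anchoring steps approximate the iterate.* For $E\subset W_j$, define $z_{a_j}=p$ and
$$z_{l+1}=\begin{cases}\eta u_l'\oplus(1-\eta)Sz_l,&l\in E,\\ Sz_l,&l\notin E.\end{cases}$$
Write $z(E)=z_{t_j}$. Choose $E$ at random, including each $l\in W_j$ independently with probability $\alpha_l/\eta$.

Abbreviate $\alpha=\alpha_l$, $v=u'_l$, $x=Sx'_l$, $z=Sz_l$ and $x^+=x'_{l+1}$. Apply Lemma 2.1(ii) first to $z_{l+1}$ and then to $x^+$, and use $d(x^+,v)=(1-\alpha)d(x,v)$. This gives
$$\begin{aligned}\mathbb E\big[d^2(x^+,z_{l+1})\mid z_l\big]&\le(1-\alpha)d^2(x^+,z)+\alpha d^2(x^+,v)-\alpha(1-\eta)d^2(v,z)\\&\le(1-\alpha)^2d^2(x,z)+\alpha(\eta-\alpha)d^2(v,z)\\&\le(1-\alpha)d^2(x_l',z_l)+\alpha\eta D^2 .\end{aligned}$$
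Consequently
$$\mathbb E\,d^2(x'_{t_j},z(E))\le(e^{-\Lambda}+\eta)D^2=2\eta D^2.$$
Also $\mathbb P(E=\emptyset)\le e^{-\Lambda/\eta}\le1/8$ and $\mathbb E|E|\le(\Lambda+1)/\eta$. Let $k_0=\lceil8(\Lambda+1)/\eta\rceil$. By Markov's inequality, with probability at least $1/2$,
$$1\le|E|\le k_0\quad\text{and}\quad d(x'_{t_j},z(E))\le4D\sqrt\eta.\tag{3.5}$$

*Step 2: many translates of one sample satisfy (3.5).* To $E=\{l_1<\dots<l_k\}$ associate the word $(u'_{l_1},\dots,u'_{l_k})$. There are at most $k_0R^{k_0}$ nonempty words of length at most $k_0$. So there is a word, of some length $k$, such that the sets having this word and satisfying (3.5) have total probability at least $1/(2k_0R^{k_0})$.

Regard these sets as increasing tuples, forming a set $G\subset\mathbb Z^k$, and put $w=\beta\mathbf 1_{W_j}$. A given $k$-element set $E$ has probability at most $\eta^{-k}\prod_{l\in E}\beta_l$. Therefore
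$$w^{\otimes k}(G)\ge\theta:=\frac{\eta^{k_0}}{2k_0R^{k_0}},\qquad \|w\|_1\le M_0:=M(\Lambda+2).$$

By Lemma 2.9(iii), the total variation $v_j$ of $w$ tends to $0$. Choose integers $L_j\to\infty$ with $L_jv_j\to0$. Cut $\mathbb Z$ into blocks of length $L_j$, and let $\underline w$ be equal on each block to the minimum of $w$ there. Then $\|w-\underline w\|_1\le L_jv_j$, and so
$$\|w^{\otimes k}-\underline w^{\otimes k}\|_1\le k_0M_0^{k_0}L_jv_j\to0 .$$
Thus $\underline w^{\otimes k}(G)\ge\theta/2$ for large $j$.

The function $\underline w^{\otimes k}$ is constant on products of blocks and has total mass at most $M_0^{k_0}$. Hence one of these cubes contains at least $\theta L_j^k/(2M_0^{k_0})$ points of $G$. A cube is covered by at most $kL_j^{k-1}$ lines with direction $(1,\dots,1)$. So one line contains at least $\delta L_j$ of these points, where
$$\delta=\theta/(2k_0M_0^{k_0})$$
does not depend on $j$. Taking the first such point, we obtain $E\in G$ and a set $Q_j\subset[0,L_j)$ with $|Q_j|\ge\delta L_j$ and $E+s\in G$ for all $s\in Q_j$.

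*Step 3: these translations are almost periods.* The runs associated with $E$ and $E+s$ stay at the fixed point $p$ until their first anchoring step. They then use the same anchors at the same relative times. So the second run is the first one delayed by $s$ steps. Since $E\subset[a_j,t_j-s)$, it follows that
$$z(E)=S^sz(E+s).$$
By (3.5), $d(S^sx'_{t_j},x'_{t_j})\le8D\sqrt\eta$. With (3.4) we get
$$\rho_{x_{t_j}}(s,0)\le10D\sqrt\eta\qquad(s\in Q_j).$$

Let $m_1,\dots,m_r$ be distinct integers with $r>2/\delta$. For large $j$, the sets $Q_j+m_i$ lie in an interval of $2L_j$ integers, so two of them meet. Thus $m_i-m_{i'}=s'-s$ for some $i\ne i'$ and $s,s'\in Q_j$, and
$$\rho_{x_{t_j}}(m_i,m_{i'})\le20D\sqrt\eta.$$
One pair $(i,i')$ occurs for a set of indices $j$ belonging to $\mathcal U$. Hence any $r$ distinct integers include two at $\rho$-distance at most $20D\sqrt\eta$. Since $\eta$ is arbitrary, $\rho$ is totally bounded. □

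**Theorem 3.4.** *Let $X$ be a Hadamard space, and let $S$ be as in (1.1), with $F(S)\ne\emptyset$ (for instance, $\Gamma\ne\emptyset$). Let $\{u_n\}$ be relatively compact, let $\{\alpha_n\}\subset[0,1]$ satisfy C1, C2 and C3\*, and let $\{x_n\}$ be generated by (1.2).*

(i) *The sequence $\{x_n\}$ is relatively compact, and all its cluster points lie in $AP(S)$.*

(ii) *Let $y^*\in AP(S)$. Then $d(x_n,S^ny^*)\to0$ if and only if*
$$\liminf_{j\to\infty}\sum_{l\in W_j}\alpha_l\big[d^2(u_l,S^{l+1}y)-d^2(u_l,S^{l+1}y^*)\big]\ge0\tag{3.6}$$
*for every $y\in AP(S)$ and every window sequence.*

*Proof.* (i) For an integer sequence $t=(t_j)$ tending to infinity, put
$$F_t(w)=\lim_{\mathcal U}d^2(w,x_{t_j}).$$
By Lemmas 2.1 and 2.2, $F_t$ has a unique minimizer $q(t)$. Denoting the minimum by $h(t)$, we have
$$F_t(w)\ge h(t)+d^2(w,q(t))\qquad(w\in X).\tag{3.7}$$
Since $F_t(P_Bw)\le F_t(w)$, the point $q(t)$ lies in $B$.

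Write $q=q(t)$. For $m\ge0$ we have $d(S^mq,x_{t_j})\le d(q,x_{t_j})+\rho_{x_{t_j}}(m,0)$. With $\rho$ as in Lemma 3.3, it follows that
$$d^2(S^mq,q)\le F_t(S^mq)-h(t)\le2D\rho(m,0).$$
Lemmas 3.3 and 2.7(i) show that $q(t)\in AP(S)$.

It remains to prove that $H=\sup_th(t)$ is zero. Indeed, every $\{x_{t_j}\}$ then converges along $\mathcal U$ to $q(t)$, and so has a subsequence converging to a point of $AP(S)$.

Fix $\sigma\in(0,1)$. Choose $b=(b_j)$ with $h(b)\ge H-D^2\sigma^2$, and $a=(a_j)$ with $\alpha([a_j,b_j))\to\sigma$. Let $t$ be any sequence with $a_j\le t_j\le b_j$. The orbit of $q(a)$ is relatively compact, so
$$w_t=\lim_{\mathcal U}S^{t_j-a_j}q(a)$$
exists in $B$. By (3.1),
$$F_t(w_t)\le h(a)+2D^2\sigma .$$
The same argument, applied to $q(t)$ on $[t_j,b_j]$, gives $h(b)\le h(t)+2D^2\sigma$. Hence, by (3.7),
$$d^2(w_t,q(t))\le h(a)-h(b)+4D^2\sigma\le5D^2\sigma .$$
Using (3.7) once more, we obtain
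$$d^2(v,w_t)-F_t(v)\le d^2(v,w_t)-d^2(v,q(t))\le5D^2\sqrt\sigma\qquad(v\in B).\tag{3.8}$$

Now apply Lemma 3.2 on $[a_j,b_j)$ with $y_l=S^{l-a_j}q(a)$. Choose $t_j$ so that $l=t_j-1$ maximizes $\Delta_l$ on this interval. The anchors are relatively compact, so $v=\lim_{\mathcal U}u_{t_j-1}$ exists in $B$. By (3.8),
$$\lim_{\mathcal U}\ \max_{a_j\le l<b_j}\Delta_l=d^2(v,w_t)-F_t(v)\le5D^2\sqrt\sigma .$$
Moreover $\lim_{\mathcal U}e_{a_j}=h(a)\le H$ and $\lim_{\mathcal U}e_{b_j}=F_b(w_b)\ge h(b)$. So (3.3) yields
$$(1+\sigma)(H-D^2\sigma^2)\le H+5D^2\sigma^{3/2}+D^2\sigma^2 .$$
Thus $H\le5D^2\sqrt\sigma+3D^2\sigma$. Letting $\sigma\to0$ gives $H=0$.

(ii) We enlarge $B$ when necessary to contain the points $y^*$ and $y$ under consideration.

Suppose that $d(x_n,S^ny^*)\to0$, and apply (3.2) with $y_l=S^ly$, where $y\in AP(S)$. By Lemma 2.7(ii), $e_l\to d^2(y^*,y)$. Hence
$$\sum_{l\in W_j}\alpha_l\Delta_l\ge e_{b_j}-e_{a_j}\to0 .$$
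The bracket in (3.6) differs from $\Delta_l$ by a quantity tending to $0$. This proves (3.6).

Conversely, assume (3.6). Apply Lemma 3.2 with $y_l=S^ly^*$, and put $e=\limsup e_n$. Choose $b_j\to\infty$ with $e_{b_j}\to e$. Given $\sigma>0$, choose $W_j=[a_j,b_j)$ with $\alpha(W_j)\to\sigma$.

By (i) and Lemma 2.7, after passing to a subsequence we have $x_{a_j}\to q\in AP(S)$ and $S^{-a_j}q\to y\in AP(S)\cap B$. Then $d(x_{a_j},S^{a_j}y)\to0$, and (3.1) gives
$$\max_{l\in W_j}d(x_{l+1},S^{l+1}y)\le D\sigma+o(1).$$
Together with (3.6), this implies
$$\limsup_j\sum_{l\in W_j}\alpha_l\Delta_l\le2D^2\sigma^2.$$
By (3.3), $(1+\sigma)e\le e+3D^2\sigma^2$. Since $\sigma$ is arbitrary, $e=0$. □

We next give conditions on the weights and anchors that produce a limit orbit. To separate them from the space, we write $u_n=g(\omega_n)$, where $\{\omega_n\}$ lies in a compact metric space $\Omega$ and $g:\Omega\to X$ is continuous. Every relatively compact sequence has this form. For continuous $\varphi:\Omega\to\mathbb C$ and $|z|=1$, let $c(\varphi,z)$ denote the $\alpha$-mean of $\{\varphi(\omega_n)z^n\}$, when it exists.

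**Theorem 3.5.** *Assume the hypotheses of Theorem 3.4, with $u_n=g(\omega_n)$.*

(i) *Suppose that $c(\varphi,z)$ exists for all $\varphi$ and all $z\in\Sigma(S)$. Then, for each $y\in AP(S)$, the sequence $\{d^2(u_n,S^{n+1}y)\}$ has an $\alpha$-mean $\Phi(y)$. The function $\Phi$ has a unique minimizer $y^*$ in $AP(S)$, and*
$$d(x_n,S^ny^*)\to0 .$$

(ii) *Suppose also that $c(\varphi,z)=0$ for all $\varphi$ and all $z\in\Sigma(S)\setminus\{1\}$. Let $\nu$ be the probability measure with $c(\varphi,1)=\int\varphi\,d\nu$. Then $\{x_n\}$ converges strongly to the unique minimizer over $F(S)$ of*
$$y\mapsto\int_\Omega d^2(g(\omega),y)\,d\nu(\omega).$$

(iii) *Conversely, fix $\{\alpha_n\}$ and $\{\omega_n\}$. Suppose that $\{x_n\}$ is asymptotic to an orbit of $S$ whenever $X=\mathbb C$, $A_i=0$, $T$ is a rotation about $0$, and $g$ is continuous. Then $c(\varphi,z)$ exists for all $\varphi$ and $z$. If $\{x_n\}$ converges in all these cases, then $c(\varphi,z)=0$ for $z\ne1$.*

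*Proof.* (i) Fix $y\in AP(S)$ and $\varepsilon>0$. Use a fine finite partition of unity on $\Omega$, followed by Lemmas 2.7(iii) and 2.4. This gives finitely many continuous functions $\varphi_k$ and points $z_k\in\Sigma(S)$ with
$$\Big|d^2(g(\omega),S^{l+1}y)-\sum_k\varphi_k(\omega)z_k^l\Big|\le\varepsilon\qquad(\omega\in\Omega,\ l\in\mathbb Z).\tag{3.9}$$
Hence $\Phi(y)$ exists.

Since $S$ is an isometry of the convex set $AP(S)$, the function $\Phi$ is locally Lipschitz, and by Lemma 2.1(ii) it satisfies the hypothesis of Lemma 2.2. Let $y^*$ be its minimizer. The sum in (3.6) equals $\alpha(W_j)(\Phi(y)-\Phi(y^*))+o(1)$. So Theorem 3.4(ii) applies.

(ii) Replacing $y$ by $Sy$ in (3.9) multiplies $\varphi_k$ by $z_k$. Only terms with $z_k=1$ contribute to the $\alpha$-mean, so $\Phi(Sy)=\Phi(y)$. By uniqueness, $Sy^*=y^*$. On $F(S)$, the function $\Phi$ is the stated integral.

(iii) The resolvents of the zero operator are the identity. Take $Tx=\bar zx$ and $g=\varphi$. Then $m_n=z^{n-1}x_n$ satisfies
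$$m_{n+1}=(1-\alpha_n)m_n+\alpha_n\varphi(\omega_n)z^n .$$
If $|x_n-T^ny|\to0$, then $m_n\to\bar zy$. If $\{x_n\}$ converges and $z\neq1$, its limit is fixed by $T$ because of C1, so $m_n\to0$. Both assertions follow from Lemma 2.9(i). □

Taking a constant anchor, we obtain the following extension of [24, Theorem 3.2].

**Corollary 3.6.** *Let $\Gamma\neq\emptyset$ and $u_n=u$, and assume C1, C2 and C3\*. If $\{z^n\}$ has $\alpha$-mean $0$ for each $z\in\Sigma(S)\setminus\{1\}$, then $x_n\to P_\Gamma u$. All these conditions on the weights follow from C1, C2 and C3.*

*Proof.* Apply Theorem 3.5(ii), with $\Omega$ a single point, and Lemma 3.1. Under C1–C3 we may take $\beta=\alpha$. For $w=\alpha\mathbf 1_{W_j}$ we then have
$$(1-z)\sum_lw_lz^l=\sum_l(w_l-w_{l-1})z^l\to0$$
by Lemma 2.9(iii). □

The next result determines the problems for which oscillation of the weights is harmless.

**Corollary 3.7.** *Let $\Gamma\ne\emptyset$, and consider (1.2) with a constant anchor $u$. The following are equivalent.*

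(a) *Every almost periodic orbit of $T$ contained in $Z$ is constant.*

(b) *For all $u$, $x_1$ and all weights satisfying C1, C2 and C3\*, we have $x_n\to P_\Gamma u$.*

(c) *For all $u$, $x_1$ and all weights with $c/n\le\alpha_n\le1/n$ for some $c>0$, the sequence $\{x_n\}$ converges strongly.*

*Proof.* By Lemma 3.1, (a) means that $AP(S)=\Gamma$. In that case every term of (3.6) is nonnegative for $y^*=P_\Gamma u$, which gives (b). Clearly (b) implies (c).

Suppose that $y\in AP(S)\setminus\Gamma$. Put $u=y$ and $r=d(y,\Gamma)>0$. Then $d(y,S^my)\le2r$ for all $m$. By Lemma 2.7(iii), there is $k$ such that
$$E=\{l:d(y,S^{l+1}y)\le r/2\}$$
meets every interval of $k$ integers. Put $\alpha_l=1/l$ on $E$, and $\alpha_l=1/(8kl)$ elsewhere.

If $x_n\to y^*$, then $y^*\in F(S)=\Gamma$ by C1. The bracket in (3.6) is at most $-3r^2/4$ on $E$, and at most $4r^2$ elsewhere. For $W_j=[j,2j)$, the sum in (3.6) is therefore at most
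$$\Big(-\frac{3}{4k}+\frac1{2k}\Big)r^2\log2+o(1).$$
This contradicts Theorem 3.4(ii). Hence (c) implies (a). □

## 4 Applications and examples

### 4.1 Minimization problems

Let $f_1,\dots,f_N:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. The proximal mappings
$$J^i_\lambda x=\operatorname*{argmin}_{y\in X}\Big(f_i(y)+\frac1{2\lambda}d^2(x,y)\Big)$$
have the properties listed in Lemma 2.3, with $\operatorname{argmin}f_i$ in place of $A_i^{-1}(0)$ [3]. No other property of resolvents was used, so we have the following.

**Theorem 4.1.** *Theorems 3.4 and 3.5 and Corollaries 3.6 and 3.7 hold when the $J_\lambda^i$ in (1.1) are these proximal mappings and $Z=\bigcap_i\operatorname{argmin}f_i$.*

### 4.2 A nonlinear Wiener–Wintner theorem

In the next theorem the exceptional null set depends only on the random process. The space and the operators may be chosen after the weights and the sequence $\{\omega_n\}$ have been observed.

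**Theorem 4.2.** *Let $\Omega$ be a compact metric space. Let $\{(s_n,\omega_n)\}$ be a stationary ergodic process in $[0,1]\times\Omega$ with $\mathbb Es_1>0$, and put $\alpha_n=s_n/n$. Almost surely, the following holds for every Hadamard space $X$, every $S$ as in (1.1) with $F(S)\neq\emptyset$, and every continuous $g:\Omega\to X$.*

*There is $y^*\in AP(S)$ such that, for every $x_1$, the sequence (1.2) with $u_n=g(\omega_n)$ satisfies $d(x_n,S^ny^*)\to0$. If the process is weakly mixing, then $\{x_n\}$ converges strongly to the minimizer over $F(S)$ of*
$$y\mapsto\mathbb E\big[s_1d^2(g(\omega_1),y)\big].$$

*Proof.* Apply Theorem 2.5 and Birkhoff's theorem to $s_n\varphi(\omega_n)$, for $\varphi$ in a countable dense subset of $C(\Omega)$ containing $1$. By uniform approximation, almost surely the Cesàro limits of $s_n\varphi(\omega_n)z^n$ exist for all $\varphi$ and $z$. They equal $\mathbb E[s_1\varphi(\omega_1)]$ for $z=1$, and in the weakly mixing case they vanish for $z\ne1$. On this event, Lemma 2.9(ii) and Theorem 3.5 apply. □

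### 4.3 Examples

**Example 4.3** (a limit circle). Let $X=\mathbb C\times\mathbb R$ and $N=1$, with
$$A_1(w,t)=(0,t),\qquad T(w,t)=(e^{i}w,-t).$$
Then $\Gamma=\{0\}$ and $AP(S)=\mathbb C\times\{0\}$. Take $u_n=(1,1)$ and $\alpha_n=(1+\cos n)/(2n)$. By Lemma 2.9(ii), Theorem 3.5(i) applies, and
$$\Phi(w,0)=2+|w|^2-\operatorname{Re}(e^iw).$$
The minimizer is $w=e^{-i}/2$. Hence, for every $x_1$ and $\lambda$,
$$x_n-\big(\tfrac12e^{i(n-1)},0\big)\to0 .$$
Thus the iterates cluster at every point of a circle.

**Example 4.4** (a bounded ratio is needed). Let $\gamma_n\ge1$ and $\gamma_n\to\infty$. We construct weights satisfying C1, C2 and $1/n\le\alpha_n\le\gamma_n/n$ for which the conclusion of Theorem 3.4(i) fails, with a constant anchor in a Hilbert space.

Put $q_1=2$. Given $q_j$, choose a multiple $n_j\ge(j+1)q_j$ of $q_j$ such that $\gamma_n\ge1+q_j$ for $n\ge n_j$. Put $q_{j+1}=4jn_j$ and $W_j=[n_j,2n_j)$. Define
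$$\alpha_n=\begin{cases}(1+q_j)/n,&n\in W_j\text{ and }q_j\mid n,\\ 1/n,&\text{otherwise.}\end{cases}$$
These weights have the stated properties, and $\alpha(W_j)\to2\log2$.

Let $\xi_1,\xi_2,\dots$ be independent fair bits, and put $\zeta=\exp\big(2\pi i\sum_k\xi_k/q_k\big)$. The law of $\zeta$ has no atoms. On the corresponding space $L^2$, take $Tf=\bar\zeta f$, $A_i=0$ and $u_n=1$. By Wiener's lemma, $\langle T^nf,f\rangle\to0$ in density for every $f$. Lemma 2.7(iii) then shows that $AP(S)=\{0\}$.

The conclusion of Theorem 3.4(i) would therefore give $x_n\to0$. Lemma 2.9(i), applied to $m_n=\zeta^{n-1}x_n$, would then give
$$\sum_{l\in W_j}\alpha_l\zeta^l\to0\quad\text{in }L^2.$$
However, $\sum_{l\in W_j}\zeta^l/l\to0$ by bounded convergence. If $l\in W_j$ and $q_j\mid l$, then $l\sum_k\xi_k/q_k$ lies within $1/j$ of an integer. Hence $\sum_{l\in W_j}\alpha_l\zeta^l\to\log2$, a contradiction.

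**Example 4.5** (bounded anchors do not suffice). Let $T$ be the shift $Te_n=e_{n+1}$ on $\ell^2(\mathbb Z)$. Take $A_i=0$, $u_n=e_n$ and $x_1=e_0$. For any weights, $x_{n+1}=e_n$. This sequence has no cluster point.
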